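# Singular Values of the Second-Order Term and the Local Complexity of Nonlinear Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods that evaluate only residuals and Jacobians, started near a minimizer with positive definite Hessian, under standard Lipschitz conditions. For every prescribed bound on the singular values of the second-order term of the Hessian at the minimizer, we determine the worst-case number of evaluations, over all dimensions, needed to reach a given accuracy. The upper and lower bounds differ by a factor depending only on the Lipschitz and conditioning constants. If the second-order term has rank at most $p$, a method that does not know $p$ attains per evaluation the R-order $\tau_p$, the positive root of $t^{p+1}=t^p+1$. With a convergence radius uniform over the class, no deterministic method can guarantee more than $\tau_p$ for $p\le1$, or more than $\tau_{p-1}$ for $p\ge2$.

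## 1 Introduction

This paper is concerned with the speed at which the nonlinear least squares problem

$$\underset{x\in R^n}{\text{minimize}}\ f(x)=\frac12\|r(x)\|^2 \tag{1.1}$$

can be solved near a local minimizer $x_*$. Here $r:R^n\to R^m$ is twice continuously differentiable, but only $r$ and its Jacobian matrix $J$ can be evaluated. The Hessian matrix is

$$\nabla^2f(x)=C(x)+G(x),\qquad C(x)=J(x)^TJ(x),\qquad G(x)=\sum_{i=1}^m r_i(x)\nabla^2r_i(x), \tag{1.2}$$

and the second-order term $G$ is unavailable. We write $G_*=G(x_*)$.

The Gauss-Newton method drops $G$. It converges quadratically for zero residual problems, but otherwise may be slow or may diverge. Structured quasi-Newton methods approximate $G$ by secant updates and converge superlinearly; see Dennis, Gay and Welsch [3], Dennis and Walker [4], and Engels and Martínez [5]. Huschens [7] found a single method that is quadratically convergent for zero residuals and superlinearly convergent for nonzero residuals. Ogasawara and Yabe [13] extended both statements to a Broyden family with arbitrary bounded parameters.

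These results leave two questions. Is the gap between quadratic and superlinear convergence a defect of the updates, or is it unavoidable? If it is unavoidable, which property of the problem determines the best possible speed?

The earlier work known to us answers neither question. The explicit rates of Rodomanov and Nesterov [16] and of Jin and Mokhtari [9] concern particular updates, as do the examples of Liu, Li and Wen [10] and of Xu and Hu [19]. Let $\tau_p$ denote the positive root of $t^{p+1}=t^p+1$. Multipoint secant methods with well-placed points have R-order $\tau_n$ [14], which tends to one as $n$ grows. Maximal orders for nonlinear equations were studied in [2, 8, 18], and Yudin and Gasnikov [20] recently gave complexity bounds for nonlinear systems. For linear equations, Moret [11] bounded the GMRES residual by a product of singular values, and Nemirovsky [12] gave lower bounds valid for all methods.

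We will show that the answer lies in the singular values of $G_*$. Let $\sigma_1\ge\sigma_2\ge\cdots\ge0$ be bounds for them, and put $\bar\sigma_j=\min(\sigma_j,1/2)$. Given a bound $\varepsilon_0\le1/2$ for the initial error, define

$$E_0=\varepsilon_0,\qquad E_{k+1}=E_k\min_{0\le q\le k}\max(\bar\sigma_{q+1},E_{k-q}), \tag{1.3}$$

$$T(\sigma,\varepsilon_0,\varepsilon)=\min\{k\mid E_k\le\varepsilon\}. \tag{1.4}$$

The contraction factors in (1.3) are obtained by merging the singular values with the earlier errors in decreasing order. Informally, each singular value costs one step when its direction is discovered. Each error also costs one step, because curvature measured at that distance from $x_*$ must later be measured again.

We work under the Lipschitz and positive definiteness assumptions of [13], with one constant $L$ and a sufficiently small initial error. Methods are deterministic, arithmetic is exact, and every evaluation of the pair $(r,J)$ is counted. Our results are the following.

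1. For every sequence $\sigma$, the optimal worst-case number of evaluations needed for accuracy $\varepsilon$, over all dimensions, equals $T(\sigma,\varepsilon_0,\varepsilon)$ up to a factor depending only on $L$. One method, which knows $L$ but not $\sigma$, attains this bound for all $\sigma$ (Theorems 1 and 4).
2. If $\operatorname{rank}G_*\le p$, a second method, which knows $L$ but not $p$, has R-order at least $\tau_p$ per evaluation. Its constants and its convergence radius depend only on $L$ and $p$. No rank condition is imposed on the individual matrices $\nabla^2r_i$, or on $G(x)$ for $x\ne x_*$. For $G_*=0$ the method is the Gauss-Newton method (Theorem 2).
3. With a convergence radius uniform over this class, no method can guarantee an order above $\tau_p$ for $p\le1$, or above $\tau_{p-1}$ for $p\ge2$ (Theorem 5).

In particular the gap is unavoidable. Once $G_*$ is allowed a single nonzero eigenvalue, however small, the best order falls from $\tau_0=2$ to $\tau_1=(1+\sqrt5)/2$. The table lists some cases of (1.3), with $\sigma$ and $\varepsilon_0$ fixed.

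| Bounds $\sigma_j$ | $E_{k+1}/E_k$ for large $k$ | Growth of $T$ as $\varepsilon\to0$ |
|---|---|---|
| $0$ | $E_k$ | $\log\log(1/\varepsilon)$ |
| $1$ for $j\le p$, then $0$ | $E_{k-p}$ | $\log\log(1/\varepsilon)/\log\tau_p$ |
| $2^{-j}$ | $2^{-\Theta(k)}$ | $\sqrt{\log(1/\varepsilon)}$ |
| $1/j$ | $\Theta(1/k)$ | $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ |
| all equal to $\sigma_1\in(0,1/2]$ | $\sigma_1$ | $\log(1/\varepsilon)/\log(1/\sigma_1)$ |

The third and fourth lines follow from $E_k\le2^{-k}$ and $\bar\sigma_{k+1}\le E_{k+1}/E_k\le\max(\bar\sigma_{\lfloor k/2\rfloor+1},E_{\lceil k/2\rceil})$.

Several of our tools are classical. The methods use projected updates [6], reuse of a derivative model as in Shamanskii's method [1], cyclic renewal of directions [15], and the Nyström formula, familiar from multiple secant updates [17]. The determinant estimate in Section 4 follows the idea of [11]. The lower bound uses the resisting oracle and orthogonal chains of [12], together with cutoff functions on shrinking balls, which also appear in [10, 19].

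Section 2 describes the two methods, and Section 3 contains the assumptions and three lemmas. Sections 4 and 5 analyze the methods, and Section 6 proves the lower bounds.

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms. The $j$-th largest singular value of a matrix $M$ is $\sigma_j(M)$, taken to be zero when $j$ exceeds the size of $M$. We put $g=\nabla f$, $H=\nabla^2f(x_*)$ and $e(x)=\|x-x_*\|$.

## 2 Two structured secant methods

Let $L\ge2$ be the constant in the assumptions of Section 3, and put

$$\gamma(x)=\frac{\|g(x)\|}{2L},\qquad y(x,x')=(J(x')-J(x))^Tr(x'). \tag{2.1}$$

The second quantity is the structured secant vector of [3]. A *probe* at an evaluated point $x$ along a unit vector $z$ is the vector $y(x,x+\gamma(x)z)/\gamma(x)$. It costs one evaluation and approximates $G_*z$. Both methods stop if they find a zero of $g$, and we do not mention this case again.

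The first method keeps a symmetric approximation $A$ to $G_*$ and an orthogonal projector $P$ onto the directions not yet probed. At the current iterate $x$, it changes them by the following procedure.

**Learn$(v)$:** If $Pv=0$, return $0$. Otherwise let $z=Pv/\|Pv\|$, let $y$ be the probe at $x$ along $z$, and put $\rho=Py$. Set

$$A\leftarrow A+\rho z^T+z\rho^T-(z^T\rho)zz^T,\qquad P\leftarrow P-zz^T, \tag{2.2}$$

and return $\rho$.

**Restarted Structured Secant Method (RSSM):**

Begin an *epoch* at the current iterate $x$ by setting $A=0$, $P=I$ and $\gamma_0=\gamma(x)$. For $t=1,2,\ldots$, do the following.

1. Put $B=C(x)+A$. If the smallest eigenvalue of $B$ is at least $1/(2L)$, let $s=-B^{-1}g(x)$ and evaluate at $x+s$. Otherwise let $s$ be an eigenvector for that eigenvalue.
2. Evaluate at $x-g(x)/(2L)$. Among the one or two points just evaluated, let $x_+$ have the smallest $\gamma$.
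3. Call Learn$(s)$, and call Learn again on the vector returned.
4. Replace $x$ by $x_+$. If $t\ge8$ and $\gamma(x)\le\gamma_0^{1+t/4}$, begin a new epoch.

An iteration of RSSM uses at most four evaluations.

The second method normally uses one evaluation per iteration. It displaces each iterate slightly, so that the same evaluation also renews the oldest curvature information. It runs in phases $q=0,1,\ldots$, where $q$ is the current estimate of the rank. Phase $q$ receives a number $\kappa$, a point $u$ with $\gamma(u)\le\kappa^9$, and orthonormal vectors $z_1,\ldots,z_q$. Phase $0$ receives $u=x_0$ and $\kappa=\gamma(x_0)^{1/9}$.

**Cyclic Structured Secant Method (CSSM), phase $q$:**

1. Let $\bar y_j$ be the probe at $u$ along $z_j$. Extend $z_j$ and $\bar y_j$ to all integers with period $q$; if $q=0$, let them be zero. Put $(s_j,y_j)=(z_j,\bar y_j)$ for $-q\le j<0$, and
$$\delta_j=\kappa^7\quad(j\le0),\qquad\delta_{j+1}=\kappa^{-5}\delta_j\delta_{j-q}\quad(j\ge0). \tag{2.3}$$
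Put $u_0=u+\delta_0z_0$, and evaluate there if $q\ge1$.

2. For $j=0,1,\ldots$, form $S=(s_{j-q},\ldots,s_{j-1})$, $Y=(y_{j-q},\ldots,y_{j-1})$ and
$$A=Y(Y^TS)^{-1}Y^T,\qquad B=C(u_j)+A, \tag{2.4}$$
with $A=0$ if $q=0$. Then perform (a) to (c).

   (a) If a unit vector $v$ satisfies $v^TBv<1/(2L)$, put $V=\operatorname{span}(S,v)$ and go to Step 3.

   (b) Let $d=-B^{-1}g(u_j)$, evaluate at $u_{j+1}=u_j+d+\delta_{j+1}z_{j+1}$, and compute
$$w=g(u_{j+1})-\delta_{j+1}\big(C(u_j)z_{j+1}+\bar y_{j+1}\big).$$
   If $\|w\|>\kappa^2\delta_{j+1}$, put $V=\operatorname{span}(S,d,w)$ and go to Step 3.

   (c) The step is *successful*. Put $s_j=(u_j-u_{j+1})/\delta_j$ and $y_j=-y(u_j,u_{j+1})/\delta_j$.

3. The phase has *failed* at step $j$. Replace $\kappa$ by $\delta_j$, and run RSSM from $u_j$ until an iterate $u$ has $\gamma(u)\le\kappa^9$. Let the columns of $Q$ be an orthonormal basis of $V$, and let $W$ consist of the probes at $u$ along them. Take orthonormal eigenvectors of $(Q^TW+W^TQ)/2$ for its $q+1$ eigenvalues of largest modulus. Their images under $Q$ are the new $z_1,\ldots,z_{q+1}$. Begin phase $q+1$.

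The numerical constants in both methods were chosen to simplify the proofs.

## 3 Preliminaries

Fix $L\ge2$. Let $r$ be twice continuously differentiable on $R^n$, let $g(x_*)=0$, and let $D$ be the open unit ball about $x_*$. We use the following assumptions.

(A1) The maps $r$, $J$ and $C$ are Lipschitz continuous on $D$ with constant $L$, and $\|\nabla^2f(x)-H\|\le Le(x)$ on $D$.

(A2) The eigenvalues of $H$ lie in $[1/L,L]$.

(A3) $\sigma_j(G_*)\le\sigma_j$ for all $j$.

Let $\mathcal P(\sigma)$ be the class of problems, with arbitrary $n$ and $m$, that satisfy (A1) to (A3). Neither a small residual nor full rank of $J(x_*)$ is required.

A *method* is a deterministic rule that selects $x_{k+1}$ from $x_0$ and the values of $r$ and $J$ at $x_0,\ldots,x_k$. Thus $\{x_k\}$ always lists all evaluation points, including those of probes and rejected steps. We define $N(\sigma,\varepsilon_0,\varepsilon)$ as the least $k$ for which some method guarantees

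$$\min_{i\le k}e(x_i)\le\varepsilon$$

for every problem in $\mathcal P(\sigma)$ and every start with $e(x_0)\le\varepsilon_0$. The method may depend on $L$, $\sigma$, $\varepsilon_0$ and $\varepsilon$.

In Sections 3 to 5, $K$ and the constants in $O(\cdot)$ depend only on $L$, while $K_p$ may also depend on $p$. Their values may change from line to line.

The first lemma collects standard estimates.

**Lemma 1** *Assume* (A1) *and* (A2). *Then $\|G_*\|\le L+L^2$. If $\bar e=\max(e(x),e(x'))\le1/(2L^2)$ and $s=x'-x$, then the eigenvalues of $\nabla^2f(x)$ lie in $[1/(2L),2L]$, and*

$$\gamma(x)\le e(x)\le4L^2\gamma(x), \tag{3.1}$$

$$\|g(x')-g(x)-Hs\|\le L\bar e\|s\|,\qquad\|y(x,x')-G_*s\|\le K\bar e\|s\|. \tag{3.2}$$

*In particular, for small $e(x)$, the probe at $x$ along $z$ equals $G_*z+O(\gamma(x))$.*

*Proof.* The bound on $G_*$ follows from $\|J(x_*)\|\le L$. The eigenvalue bounds follow from (A1) and (A2), and integration along segments gives (3.1) and the first part of (3.2). Next,

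$$y(x,x')=\int_0^1\sum_ir_i(x')\nabla^2r_i(x+ts)s\,dt.$$

The Lipschitz condition on $J$ gives $\|\sum_iv_i\nabla^2r_i\|\le L\|v\|$ on $D$. Replacing $r(x')$ by $r(x+ts)$ therefore changes the integral by at most $L^2\|s\|^2$. Finally, $\|G(x+ts)-G_*\|\le2L\bar e$ by (A1). $\square$

The next lemma says that (2.4) is accurate on any subspace containing the columns of $S$ on which $G_*$ nearly has rank $q$.

**Lemma 2** *Assume* (A1) *and* (A2). *Let $q\ge1$ and $0<\kappa\le1$, and let $S,Y\in R^{n\times q}$ satisfy*

$$\|S\|\le2,\qquad\sigma_q(S^TG_*S)\ge\kappa/2,\qquad\|Y-G_*S\|\le\eta\le\kappa/32.$$

*Then $A=Y(Y^TS)^{-1}Y^T$ is defined. If $\Pi$ is an orthogonal projector with $\Pi S=S$ and $\mu=\sigma_{q+1}(\Pi G_*\Pi)\le\kappa/32$, then*

$$\|\Pi(A-G_*)\Pi\|\le K\kappa^{-2}(\eta+\mu). \tag{3.3}$$

*Proof.* Since $\|Y^TS-S^TG_*S\|\le2\eta$, we have $\|(Y^TS)^{-1}\|\le4/\kappa$. Let $M$ be symmetric of rank at most $q$ with $\|\Pi G_*\Pi-M\|=\mu$, and put $Y_1=MS$. In the same way $\|(Y_1^TS)^{-1}\|\le4/\kappa$. Moreover,

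$$M=Y_1(Y_1^TS)^{-1}Y_1^T,$$

because both sides agree on the range of $S$ and vanish on the kernel of $M$, and these two subspaces span $R^n$. The same formula with $\Pi Y$ in place of $Y_1$ gives $\Pi A\Pi$. Since $\|\Pi Y-Y_1\|\le\eta+2\mu$, comparison of the three factors proves (3.3). $\square$

The lower bound will be expressed through a variant of (1.3). Let $b\in(0,1/64]$ be the absolute constant to be fixed in Section 6, and put

$$F_0=\varepsilon_0/2,\qquad F_{k+1}=b\,\theta_kF_k,\qquad\theta_k=\min_{0\le q\le k}\max(\bar\sigma_{q+2},F_{k-q}). \tag{3.4}$$

By induction $F_k\le E_k$. We write $\beta_j=-\log\bar\sigma_j\in(0,\infty]$. The last lemma of this section compares a restarted process with $\{F_k\}$.

**Lemma 3** *Let $\lambda\ge\log(1/b)$, and let $\{\alpha_i\}$ be a sequence with $\alpha_0\ge\max(4\lambda,\log(1/\varepsilon_0))$. Divide it into consecutive epochs, where an epoch beginning with $\alpha=\alpha_l$ ends at the first $t\ge8$ such that $\alpha_{l+t}\ge(1+t/4)\alpha$. Suppose that throughout each epoch*

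$$\alpha_{l+t}-\alpha\ge\max\Big\{\frac t\lambda,\ \sum_{j=1}^t\min(\beta_j,\alpha)-\lambda t\Big\}. \tag{3.5}$$

*Then the following hold.*

(a) *An epoch has at most $\max(8,2\nu)$ steps, where $\nu=\#\{j\mid\beta_j\le\alpha\}\le\infty$.*

(b) *If $F_k\le2\varepsilon$ and $\alpha_i\le\log(1/\varepsilon)+\lambda$, then $i\le c_\lambda(k+1)$, where $c_\lambda$ depends only on $\lambda$.*

*Proof.* For $t\ge2\nu$, the right side of (3.5) is at least $t\alpha/2-\lambda t\ge t\alpha/4$. This proves (a).

Put $a_l=-\log F_l$ and $\phi(\alpha)=\max\{l\mid a_l\le\alpha+1\}$, and note that $a_0\le\alpha_0+1$. By (3.4),

$$1\le a_{l+1}-a_l\le\lambda+\max_{0\le q\le l}\min(\beta_{q+2},a_{l-q})\le\lambda+\beta_{l+2}. \tag{3.6}$$

Consider a complete epoch of length $t$ beginning with $\alpha$. By (a), the integer $t_1=\lfloor t/8\rfloor$ satisfies $1\le t_1\le\max(1,\nu)$. Let $l<\phi(\alpha)+t_1$ and $0\le q\le l$. Either $q+2\le\nu$, so that $\beta_{q+2}\le\alpha$, or $q\ge t_1-1$, so that $a_{l-q}\le\alpha+1$. Hence $a_{l+1}-a_l\le2\alpha$, and

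$$a_{\phi(\alpha)+t_1}\le\alpha+1+2t_1\alpha\le(1+t/4)\alpha+1.$$

Thus the epoch raises $\phi$ by at least $t_1\ge t/16$. The epochs completed by time $i$ therefore have total length at most $16\phi(\alpha_i)$.

Now let $t$ be the number of steps of the unfinished epoch at time $i$, and let $\alpha$ be its first term. Put $X=\sum_{j\le t}\min(\beta_j,\alpha)$ and $\vartheta=1/(3\lambda^2)$. Distinguishing the cases $X\le2\lambda t$ and $X>2\lambda t$ in (3.5), we obtain $\alpha_i-\alpha\ge\vartheta(X+\lambda t)$.

If $t>8$, then $t_2=\lfloor t/2\rfloor\le\nu$ by (a). Put $t_3=\lfloor\vartheta(t_2-1)\rfloor$. Since $\beta_j$ is nondecreasing, (3.6) gives

$$a_{t_3}-a_0\le\sum_{j=2}^{t_3+1}(\beta_j+\lambda)\le\vartheta\sum_{j=2}^{t_2}(\beta_j+\lambda)\le\alpha_i-\alpha_0.$$

Hence $t_3\le\phi(\alpha_i)$. Altogether, $i$ is at most $\phi(\alpha_i)+1$ times a constant depending on $\lambda$. The first inequality in (3.6) gives $\phi(\alpha_i)\le k+\lambda+2$, which proves (b). $\square$

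## 4 Convergence for problems with arbitrary singular values

We first estimate the progress of RSSM within one epoch.

**Lemma 4** *Assume* (A1) *to* (A3), *and let the initial error of RSSM be sufficiently small, depending only on $L$. Then every point evaluated in an iteration from $x$ lies within $K\gamma(x)$ of $x_*$. If $\gamma_t$ is the value of $\gamma$ after $t$ iterations of an epoch, then*

$$\frac{\gamma_t}{\gamma_0}\le\min\Big\{\Big(1-\frac1{4L^2}\Big)^t,\ \prod_{j=1}^tK\max(\bar\sigma_j,\gamma_0)\Big\}. \tag{4.1}$$

*Proof.* Each new point lies within $4L^2\gamma(x)$ of $x$. By the eigenvalue bounds of Lemma 1, Step 2 gives $\gamma(x_+)\le(1-1/(4L^2))\gamma(x)$. Induction with (3.1) proves the first assertion and the first bound in (4.1).

We next claim that

$$\gamma(x_+)\le K\Big(\frac{\|(G_*-A)s\|}{\|s\|}+\gamma(x)\Big)\gamma(x). \tag{4.2}$$

Note that $H-B=G_*-A+O(\gamma(x))$. If $s=-B^{-1}g(x)$, then (3.2) gives $g(x+s)=(H-B)s+O(\gamma(x)\|s\|)$, and (4.2) follows. Otherwise $s^T(H-B)s\ge\|s\|^2/(2L)$. The parenthesis in (4.2) is then at least $1/K$, and the claim follows from $\gamma(x_+)\le\gamma(x)$.

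Let $A_i$ and $P_i$ be the matrices after $i$ iterations of the epoch. Fix $t$ and put

$$\widehat G=A_t+P_tG_*P_t.$$

Write $P_+=P-zz^T$. If the probe in (2.2) were exact, the increment of $A$ would be $PG_*P-P_+G_*P_+$. These terms telescope, and the probe errors are bounded by a geometric sequence. Hence

$$\|\widehat G-G_*\|\le K\gamma_0. \tag{4.3}$$

Each actual increment $\Delta$ satisfies $\Delta=P\Delta P$, $P_+\Delta P_+=0$ and $\Delta z=\rho$. It follows that

$$\widehat G-A_i=P_i\widehat GP_i\qquad(0\le i<t).$$

Let $z_i$ and $\rho_i$ belong to the call Learn$(s)$ made with $A_i$ and $P_i$, and let $\rho_i=0$ if that call makes no probe. When it does make one, $(\widehat G-A_i)z_i=\rho_i$, since $P_t$ and all later increments annihilate $z_i$. In either case $\|(\widehat G-A_i)s\|\le\|\rho_i\|\,\|s\|$. Thus (4.2) and (4.3) give

$$\gamma_{i+1}\le K\max(\|\rho_i\|,\gamma_0)\,\gamma_i. \tag{4.4}$$

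Let $\mathcal I=\{i<t\mid\|\rho_i\|>\gamma_0\}$, and put $v_i=\rho_i/\|\rho_i\|$ for $i\in\mathcal I$. Because of the second call of Learn, both $z_i$ and $v_i$ lie in the range of $P_i-P_{i+1}$. These ranges are mutually orthogonal, so $\{z_i\}$ and $\{v_i\}$ are orthonormal families. For $l\ge i$ in $\mathcal I$ we have

$$v_l^T\widehat Gz_i=v_l^TP_i\widehat GP_iz_i=v_l^T\rho_i.$$

Hence the matrix $(v_l^T\widehat Gz_i)_{l,i\in\mathcal I}$ is triangular, with diagonal entries $\|\rho_i\|$. Its singular values do not exceed those of $\widehat G$, so its determinant gives

$$\prod_{i\in\mathcal I}\|\rho_i\|\le\prod_{j=1}^{|\mathcal I|}\sigma_j(\widehat G)\le\prod_{j=1}^{|\mathcal I|}K\max(\bar\sigma_j,\gamma_0).$$

Here we used (4.3), (A3) and $\|G_*\|\le L+L^2$. Multiplying the inequalities (4.4) proves the second bound in (4.1). $\square$

We now obtain the upper bound for all spectra.

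**Theorem 1** *There are $\varepsilon_L>0$ and $K$, depending only on $L$, with the following property. Suppose that* (A1) *to* (A3) *hold, that $0<\varepsilon<\varepsilon_0\le\varepsilon_L$, and that $e(x_0)\le\varepsilon_0$. Then RSSM finds a point within $\varepsilon$ of $x_*$ in at most $K\,T(\sigma,\varepsilon_0,\varepsilon)$ evaluations.*

*Proof.* Let $\alpha_i$ be the value of $-\log\gamma$ at the $i$-th iterate. By Lemma 4, (3.5) holds with some $\lambda\ge\max(4L^2,\log(1/b))$ depending only on $L$. The restart rule is that of Lemma 3, and the condition on $\alpha_0$ holds for small $\varepsilon_L$.

If the $i$-th iterate has error greater than $\varepsilon$, then $\alpha_i\le\log(1/\varepsilon)+\lambda$ by (3.1). Since $F_T\le E_T\le\varepsilon$ and $T\ge1$, Lemma 3(b) gives $i\le2c_\lambda T$. Each iteration uses at most four evaluations. $\square$

## 5 Order of convergence for low rank problems

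A constant factor in the number of evaluations changes the order per evaluation, so the order requires a finer analysis. The following lemma shows that a phase of CSSM either follows the schedule (2.3) or exposes one more singular value of $G_*$.

**Lemma 5** *Assume* (A1) *and* (A2). *Let $q\le p$, and let $\kappa$ be sufficiently small, depending only on $L$ and $p$. Suppose that phase $q$ begins with $e(u)\le4L^2\kappa^9$. If $q\ge1$, suppose also that $Z=(z_1,\ldots,z_q)$ satisfies*

$$\sigma_q(Z^TG_*Z)\ge\kappa. \tag{5.1}$$

*Then Steps 1 and 2 are well defined. Whenever step $j$ is reached,*

$$\|u_j-x_*-\delta_jz_j\|\le4L^2\kappa^2\delta_j,\qquad e(u_j)\le2\delta_j, \tag{5.2}$$

*and the trial point, if computed, satisfies $e(u_{j+1})\le K\delta_j$. If the phase fails at step $j$, then the orthogonal projector $\Pi$ onto $V$ satisfies*

$$\sigma_{q+1}(\Pi G_*\Pi)\ge3\delta_j. \tag{5.3}$$

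*Proof.* From (2.3) we have, for $j\ge0$,

$$\delta_{j+1}\le\kappa^2\delta_j,\qquad\delta_j^2\le\kappa^5\delta_{j+1}. \tag{5.4}$$

The second inequality in (5.2) follows from the first, which holds for $j=0$. Suppose that (5.2) holds up to $j$. By (5.4) and Lemma 1,

$$s_i=z_i+O(\kappa^2),\qquad y_i=G_*s_i+O(\delta_i)\qquad(-q\le i<j).$$

If $q\ge1$, then $S$ is within $K_p\kappa^2$ of a column permutation of $Z$. By (5.1), Lemma 2 applies with $\eta=K_p\delta_{j-q}$. Thus $A$ is defined.

If (b) is executed, then $\|B^{-1}\|\le2L$, so $d=O(\delta_j)$ and $e(u_{j+1})=O(\delta_j)$. Also $C(u_j)z_{j+1}+\bar y_{j+1}=Hz_{j+1}+O(\delta_0)$. We expand $g(u_{j+1})$ by (3.2), first about $u_j$ and then about $x_*$. With (5.4), this gives

$$w=(G_*-A)d+O(\kappa^5\delta_{j+1}), \tag{5.5}$$

$$w=H(u_{j+1}-x_*-\delta_{j+1}z_{j+1})+O(\kappa^5\delta_{j+1}). \tag{5.6}$$

If the step is successful, (5.6) and $\|H^{-1}\|\le L$ prove (5.2) for $j+1$.

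Suppose finally that the phase fails at step $j$ and that (5.3) is false. Lemma 2 gives

$$\|\Pi(A-G_*)\Pi\|\le K_p\kappa^{-2}\delta_{j-q}=K_p\kappa^3\,\delta_{j+1}/\delta_j, \tag{5.7}$$

and for $q=0$ this bound is immediate.

In a failure of type (a) we have $v^T(H-B)v>1/(2L)$. But (5.7) and (A1) bound this quantity by $K_p\kappa^5$. In a failure of type (b) we have $\Pi d=d$ and $\Pi w=w$. Then (5.5) and (5.7) give $\|w\|\le K_p\kappa^3\delta_{j+1}<\kappa^2\delta_{j+1}$. For small $\kappa$, both cases are contradictions. $\square$

The convergence theorem for CSSM also covers matrices $G_*$ that have low rank only approximately.

**Theorem 2** *Assume* (A1) *and* (A2), *and let $p\ge0$. Let $e(x_0)$ be sufficiently small, depending only on $L$ and $p$, and let $\{x_k\}$ be the evaluation points of CSSM. If $\gamma(x_i)>\sigma_{p+1}(G_*)$ for all $i<k$, then $x_k$ is well defined and*

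$$\log\frac1{e(x_k)}\ge\frac29\,\tau_p^{\,k-101p^2}\log\frac1{e(x_0)}. \tag{5.8}$$

*In particular, if $\operatorname{rank}G_*\le p$, then CSSM terminates at $x_*$ or converges with R-order at least $\tau_p$ per evaluation. If $G_*=0$, it coincides with the Gauss-Newton method.*

*Proof.* Lemma 5 applies to phase $0$. Suppose that it applies to a phase $q\le p$, and that this phase fails at step $j$ before $x_k$ is selected. Then

$$\sigma_{q+1}(G_*)\ge3\delta_j>\gamma(u_j)>\sigma_{p+1}(G_*),$$

so $q<p$. By (5.3), we also have $\dim V\ge q+1$.

Let $\kappa'=\delta_j$ be the new parameter. RSSM starts with $\gamma\le2\kappa'\le(\kappa')^{1/3}$, and each epoch at least triples $-\log\gamma$. Hence three epochs suffice. We apply Lemmas 3(a) and 4 with $\sigma_i=\sigma_i(G_*)$. Each epoch begun before $x_k$ has $\nu\le p$, and so has at most $\max(8,2p)$ iterations.

The matrix $(Q^TW+W^TQ)/2$ is within $K_p(\kappa')^9$ of $Q^TG_*Q$. By (5.3), the new vectors therefore satisfy (5.1) with $q+1$ and $\kappa'$. Thus Lemma 5 applies to the next phase.

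There are at most $p$ such transitions. Counting the failed trial point and Step 1 of the next phase, each uses at most

$$12\max(8,2p)+2p+3\le101p$$

evaluations. Hence at least $k-101p^2$ of the points $x_1,\ldots,x_k$ come from successful steps.

Within phase $q$, put $\eta_j=\kappa^{-5}\delta_j$. Then $\eta_j=\kappa^2$ for $j\le0$, and $\eta_{j+1}=\eta_j\eta_{j-q}$. By induction,

$$\log(1/\eta_j)\ge\tau_q^j\log(1/\eta_0)\ge\tau_p^j\log(1/\eta_0)\qquad(j\ge0).$$

After a failure at step $j$, the new value of $\eta_0$ is $\delta_j^2\le\eta_j$, so no progress is lost. By Lemmas 4 and 5, the point $u_j$ and all points of a transition from $u_j$ lie within $K\delta_j\le\eta_j$ of $x_*$. In phase $0$ we have $\eta_0=\gamma(x_0)^{2/9}\le e(x_0)^{2/9}$. These facts prove (5.8).

If $G_*=0$, then phase $0$ never fails by (5.3), and its steps are Gauss-Newton steps. $\square$

## 6 Lower bounds for deterministic methods

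In this section the constants in $O(\cdot)$ are absolute. We use the starting point $x_0=0$ and problems of the form

$$r(x)=\begin{pmatrix}x-c_0\\1+h(x)\end{pmatrix},\qquad g=x-c_0+(1+h)\nabla h,\qquad G=(1+h)\nabla^2h. \tag{6.1}$$

The function $h$ is built while the method runs.

Let $0<F_0\le1/4$ and $0<F_{k+1}\le bF_k$, and take $\|c_0\|=F_0$. We put $h_0=0$ and $h_{k+1}=h_k+\Delta_k$, and write $c_k$ for the local minimizer near the origin that belongs to $h_k$.

Fix a smooth function $\chi$ on $R$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$, and put

$$\chi_j(x)=\chi\big(\|x-c_j\|^2/F_j^2\big).$$

Its derivatives satisfy $\|\nabla^i\chi_j\|=O(F_j^{-i})$ for $i\le3$, in every dimension. Each $\Delta_k$ will be zero, a *cut term* $\chi_jQ_k$ with $j\le k$, or an *uncut term* $Q_k$. Here $Q_k$ is a polynomial of degree at most two. We require the following of the nonzero terms.

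(B1) For some unit vector $v_k$, we have $|Q_k(c_k)|\le3F_{k+1}$ and $\|\nabla Q_k(c_k)-3F_{k+1}v_k\|\le3bF_{k+1}$.

(B2) Each $\chi_j$ is used at most twice, and a term $\chi_jQ_k$ satisfies $\|\nabla^iQ_k(c_k)\|\le6bF_j^{3-i}$ for $i=0,1,2$.

(B3) Every partial sum of the uncut terms is a quadratic form whose Hessian has norm at most $6b$.

The next lemma shows that such terms move the minimizer by a prescribed amount while preserving the assumptions.

**Lemma 6** *Let $b$ be a sufficiently small absolute constant, and assume* (B1) *to* (B3). *Then the problem given by $h_k$ has exactly one stationary point $c_k$ with $\|c_k\|\le2$. It satisfies* (A1) *and* (A2) *there with $L=2$, and $|h_k(c_k)|\le1$. Moreover,*

$$\|c_{k+1}-c_k+3F_{k+1}v_k\|\le F_{k+1}\quad\text{if }\Delta_k\ne0, \tag{6.2}$$

$$\|c_l-c_k\|\le F_k/8\quad(l\ge k). \tag{6.3}$$

*If the construction is infinite and has finitely many uncut terms, then the limit problem also satisfies* (A1) *and* (A2), *at $x_*=\lim c_k$.*

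*Proof.* Suppose that the assertions hold for $c_0,\ldots,c_k$. By (6.3) and (B2), every cut term of $h_{k+1}$ that uses $\chi_j$ has $i$-th derivative $O(bF_j^{3-i})$ for $i\le3$. For $i\le2$ these bounds are summable over $j$.

The third derivative of such a term is supported on the annulus $F_j/4\le\|x-c_j\|\le F_j/2$. By (6.3), these annuli are disjoint. Together with (B3), this shows that $h_{k+1}$ and its first three derivatives are $O(b)$ on the ball $\|x\|\le2$. On this ball, $\nabla^2f=I+O(b)$. The maps $\nabla^2f$, $J$ and $C$ have Lipschitz constants $O(b)$ there, and $r$ has Lipschitz constant $1+O(b)$.

If $\Delta_k=0$, then $c_{k+1}=c_k$. Otherwise $\Delta_k=Q_k$ near $c_k$ by (6.3). By (B1), the new gradient at $c_k$ is

$$(1+h_{k+1})\nabla Q_k+Q_k\nabla h_k=3F_{k+1}\big(v_k+O(b)\big).$$

Strong convexity gives the stationary point $c_{k+1}$, and $\nabla^2f=I+O(b)$ gives (6.2). Summing $\|c_{l+1}-c_l\|\le4F_{l+1}$ gives (6.3). In particular $\|c_{k+1}\|<1$, so (A1) and (A2) hold.

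In the infinite case the cut terms are summable in $C^2$, and all these bounds pass to the limit. $\square$

We now construct a difficult problem for any given method. The perturbations are products of two affine functions. Such a product is invisible to the method at any point where both factors vanish.

**Theorem 3** *Let $0<\varepsilon_0\le1/2$, $M\ge0$ and $n\ge2M+1$, and let $\{F_k\}$ be given by (3.4). For every deterministic method there is a problem in $\mathcal P(\sigma)$ with $n$ variables such that $e(x_0)\le\varepsilon_0$ and*

$$e(x_k)\ge F_k/2\qquad(0\le k\le M).$$

*Proof.* We first describe $\theta_k$ by merging. Start with $q_0=j_0=0$. Call $k$ a *spectral step* if $\bar\sigma_{q_k+2}\ge F_{j_k}$, and an *error step* otherwise. A spectral step increases $q_k$ by one, and an error step increases $j_k$ by one. Then $q_k+j_k=k$. The larger of the two numbers compared is nonincreasing in $k$, and

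$$\theta_k=\max(\bar\sigma_{q_k+2},F_{j_k}).$$

Indeed, every choice $q\ne q_k$ in (3.4) involves a term that has already been used.

We construct orthonormal vectors $w_0,w_1,\ldots$ and affine functions $\ell_k$ with unit gradient in $\operatorname{span}(w_0,\ldots,w_{q_k})$, such that

$$\ell_k(x_i)=0\quad(j_k\le i\le k),\qquad|\ell_k(c_k)|\ge F_k. \tag{6.4}$$

Begin with $c_0=F_0w_0$ and $\ell_0(x)=w_0^Tx$. Given $h_k$, let $x_{k+1}$ be the point that the method selects after evaluating this problem at $x_0,\ldots,x_k$. We choose $\ell_{k+1}$ as follows.

- At a spectral step, take a unit vector $w_{q_k+1}$ orthogonal to $w_0,\ldots,w_{q_k}$ and to $x_1,\ldots,x_{k+1}$. This is possible if $n\ge2k+3$. Put $\ell_{k+1}(x)=w_{q_k+1}^Tx$.
- At an error step, let $\ell_{k+1}$ have unit gradient in $\operatorname{span}(w_0,\ldots,w_{q_k})$ and vanish at the $q_k+1$ points $x_{j_k+1},\ldots,x_{k+1}$. This imposes only $q_k$ linear conditions on the gradient.

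If $|\ell_{k+1}(c_k)|\ge F_{k+1}$, put $\Delta_k=0$. Otherwise put

$$Q_k=3b\,\theta_k\,\varphi_k\,\ell_{k+1},\qquad\varphi_k=F_k\,\ell_k/\ell_k(c_k), \tag{6.5}$$

except that we take the constant $\varphi_k=F_k$ at an error step with $q_k=0$. The cutoff is $\chi_{j_k}$ at an error step, and $\chi_{j_k-1}$ at a spectral step that directly follows an error step. At all other spectral steps the term is uncut.

*The hypotheses of Lemma 6 hold.* We have $\varphi_k(c_k)=F_k$, $\|\nabla\varphi_k\|\le1$ and $|\ell_{k+1}(c_k)|<F_{k+1}$. This gives (B1) with $v_k=\nabla\ell_{k+1}$. A cutoff $\chi_j$ is used only at the error step with $\theta_k=F_j$ and possibly at the next step. In both cases $\theta_k\le F_j$, which gives (B2).

An uncut term is $(w_{q_k}^Tx)(w_{q_k+1}^Tx)$ times a coefficient of modulus at most $3b\theta_k$. The Hessian of any sum of uncut terms is therefore tridiagonal in the basis $\{w_i\}$. Its norm is at most $6b$ times the largest $\theta_k$ involved, which gives (B3). Now (6.2) yields $|\ell_{k+1}(c_{k+1})|\ge F_{k+1}$, so (6.4) holds for $k+1$.

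*Earlier evaluations are unchanged.* By (6.4), $\|x_i-c_i\|\ge F_i$. By (6.3), the support of $\chi_j$ therefore excludes $x_0,\ldots,x_j$. In a term cut by $\chi_j$, both factors in (6.5) vanish at each of $x_{j+1},\ldots,x_k$; this list is empty when $\varphi_k$ is the constant. In an uncut term, both factors vanish at each of $x_0,\ldots,x_k$.

Thus $\Delta_k$ and $\nabla\Delta_k$ vanish at $x_0,\ldots,x_k$. The method consequently generates the same points on the final problem $h=h_M$, whose minimizer is $x_*=c_M$. By (6.3), $e(x_k)\ge7F_k/8$ and $e(x_0)\le9F_0/8\le\varepsilon_0$.

*Assumption* (A3) *holds.* Every cutoff equals one near $x_*$. Hence

$$G_*=(1+h(x_*))\sum_k\nabla^2Q_k,\qquad\|\nabla^2Q_k\|\le6b\theta_k,$$

where the sum runs over the nonzero terms. Fix $i\ge2$, and split the sum just before the spectral step that uses $\bar\sigma_i$. If there is no such step, the second part is empty.

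The first part has its range in $\operatorname{span}(w_0,\ldots,w_{i-2})$, so its rank is less than $i$. In the second part, $\theta_k\le\bar\sigma_i$. Its uncut terms contribute a matrix of norm at most $6b\bar\sigma_i$. Its cut terms arise only at its first step, at error steps and at their successors. Since the $F_j$ decrease geometrically, their values $\theta_k$ sum to at most $5\bar\sigma_i$. Hence $\sigma_i(G_*)\le72b\bar\sigma_i$.

For $i=2$ the first part is zero, because its polynomials are affine. Therefore also $\sigma_1(G_*)\le72b\bar\sigma_2$. We fix $b\le1/72$ small enough for Lemma 6, and (A3) follows. $\square$

Combining this with Section 4, we obtain the main result.

**Theorem 4** *There are an absolute constant $c>0$ and constants $K,\varepsilon_L>0$, depending only on $L\ge2$, such that the deterministic complexity of $\mathcal P(\sigma)$ satisfies*

$$c\,T(\sigma,\varepsilon_0,\varepsilon)\le N(\sigma,\varepsilon_0,\varepsilon)\le K\,T(\sigma,\varepsilon_0,\varepsilon)$$

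*for every nonincreasing nonnegative sequence $\sigma$ and all $0<\varepsilon<\varepsilon_0\le\varepsilon_L$. RSSM attains the upper bound for all $\sigma$ simultaneously.*

*Proof.* The upper bound is Theorem 1. Let $k$ be the first index with $F_k\le2\varepsilon$. Theorem 3 gives $N\ge k$. Also $N\ge1$, since $e(x_0)$ may exceed $\varepsilon$.

Taking $q=j-1$ at step $l+j-1$ of (1.3), we obtain

$$E_{l+t}\le E_l\prod_{j=1}^t\max(\bar\sigma_j,E_l),$$

and each factor is at most $1/2$. For small $\varepsilon_L$, the sequence $\alpha_i=-\log E_i$ thus satisfies the hypotheses of Lemma 3 with the absolute constant $\lambda=\log(1/b)$. Since $E_{T-1}>\varepsilon$, Lemma 3(b) gives $T-1\le c_\lambda(k+1)\le2c_\lambda N$. $\square$

Finally we bound the order on a single problem of fixed dimension.

**Theorem 5** *Let $p\ge0$, $n>2p$ and $0<\varepsilon_0\le1/2$. Put $\tau=\tau_p$ if $p\le1$, and $\tau=\tau_{p-1}$ if $p\ge2$. For every deterministic method there is a problem with $n$ variables, satisfying* (A1), (A2) *and $\operatorname{rank}G_*\le p$, such that $e(x_0)\le\varepsilon_0$ and*

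$$e(x_k)\ge\exp(-a\tau^k)\qquad\text{for all }k\ge0,$$

*where $a$ depends only on $p$ and $\varepsilon_0$. For $p=1$ the problem also satisfies $\|G_*\|\le\varepsilon_0$.*

*Proof.* Suppose first that $p\ne1$. Take $\sigma_j=1$ for $j\le p$ and $\sigma_j=0$ otherwise, and put $q=\max(p-1,0)$. Only the first $q$ steps in the proof of Theorem 3 are spectral. The construction can therefore be continued forever in $R^n$, and all its conclusions pass to the limit by Lemma 6. For $k\ge q$ we have $bF_{k+1}=(bF_k)(bF_{k-q})$. Hence $-\log F_k$ is bounded by a multiple of $\tau_q^k$.

For $p=1$, take

$$F_0=\varepsilon_0/2,\qquad F_1=bF_0^2,\qquad F_{k+1}=bF_kF_{k-1}\quad(k\ge1),$$

and put $c_0=F_0w_0$ and $\ell_k(x)=w_0^T(x-x_k)$. We again maintain $|\ell_k(c_k)|\ge F_k$. Step $0$ is an error step as in Theorem 3. For $k\ge1$, put $\Delta_k=0$ if $|\ell_{k+1}(c_k)|\ge F_{k+1}$. Otherwise put

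$$\Delta_k=\frac{3F_{k+1}}{2\psi(c_k)}\,\chi_{k-1}\,\psi^2,\qquad
\psi(x)=\begin{cases}\ell_k(x)&\text{if }|\ell_k(c_k)|\le F_{k-1},\\F_k+w_0^T(x-c_k)&\text{otherwise.}\end{cases}$$

In both cases $F_k\le|\psi(c_k)|\le F_{k-1}$. Hence (B1) holds with $v_k=w_0$, and (B2) holds with $j=k-1$. By (6.2), $|\ell_{k+1}(c_{k+1})|\ge F_{k+1}$.

The support of $\chi_{k-1}$ excludes $x_0,\ldots,x_{k-1}$. In the first case $\psi(x_k)=0$, and in the second case $x_k$ also lies outside the support. Thus earlier evaluations are unchanged, and the limit problem has $e(x_k)\ge7F_k/8$.

Its matrix $G_*$ is a multiple of $w_0w_0^T$, of norm at most $6b\sum_{j\ge0}F_j\le\varepsilon_0$. The recurrence shows that $-\log F_k$ is bounded by a multiple of $\tau_1^k$. $\square$

Theorems 2 and 5 determine the optimal order exactly for $p=0$ and $p=1$, when the convergence radius is uniform over the class. For $p\ge2$ we have not determined it exactly; it lies in $[\tau_p,\tau_{p-1}]$. The relation $\tau_p^p(\tau_p-1)=1$ gives $\tau_{p-1}^{p-1}<\tau_p^p$. So, as $\varepsilon\to0$, the number of evaluations used by CSSM exceeds the worst-case optimum by at most the factor $p/(p-1)$.

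The difficult problems above have nonzero residuals and Lipschitz continuous second derivatives. We make no claim about lower bounds for smoother classes or for randomized methods.
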